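\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F_2}
\newcommand{\I}{\mathcal I}

\begin{document}

\title{Clustering of Data with Missing Entries: Low-Degree and Cryptographic Hardness Caused by Additional Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Guarantees for clustering incomplete data usually assume that the observed entries are chosen uniformly at random. We ask what happens when further correct entries are revealed, in a way that may depend on the data, and are not marked as additional. We construct $\lfloor\sqrt P\rfloor$ noiseless, nearly orthogonal clusters in $\{\pm1\}^P$, with $n=P^a$ points for any fixed integer $a\ge13$, and between $96\ln n$ and $P^{o(1)}$ observed entries per point on average. A polynomial-time algorithm clusters these data exactly from the random entries alone. After the additional entries are revealed, the $\ell_0$ fusion program still succeeds, but any $P^{1-o(1)}$ of the observed entries are independent fair signs. Polynomials of that degree fail, and so do statistical query algorithms with $\exp(P^{1-o(1)})$ queries. A second construction has $K$ clusters, a small constant fraction of outliers and $\log_2K+O(1)$ entries per point. There the additional entries defeat every polynomial-time algorithm, assuming subexponential hardness of learning parity with noise. Finally, a semidefinite program clusters balanced, incoherent, noiseless binary data almost exactly under arbitrary additional entries. In a wide range of parameters, its sample size matches our first lower bound up to a constant factor in the exponent.
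\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{C}{lustering} is often applied to records in which most feature values were never measured, such as ratings, survey responses and undersampled images. Classical remedies are to impute the missing values or to compare records on their common features \cite{dixon}. The $k$-means objective can also be restricted to the observed entries \cite{kpod}. Poddar and Jacob \cite{pj} adapted sum-of-norms clustering \cite{hocking} to this setting. Their program assigns to each point a centre that is consistent with its observed entries, and minimizes the number of pairs whose centres differ. They analyzed this $\ell_0$ fusion program for uniformly random sampling, and used a heuristic relaxation in experiments. This leaves open when an efficient algorithm can do what the $\ell_0$ program does.

For uniformly random sampling, the question has since been studied for Gaussian mixtures by Even \cite{even}; see also \cite{xu} for binary block matrices and \cite{guan1} for $k$-means. In applications, however, whether an entry is observed tends to depend on the data \cite{guan2}. A benign form of dependence is that each point reveals a uniformly random set of entries and possibly some more. This is a semi-random model in the sense of \cite{bs,fk}. The $\ell_0$ program is protected against it, because a correct entry only adds a constraint that the true solution satisfies. The same is true of nuclear norm minimization for matrix completion; see \cite{cg}. It is therefore natural to expect that additional entries are harmless for efficient clustering too.

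Changes of this kind are known to matter in some other problems. They shift the statistical threshold of community detection by a constant factor \cite{mpw}. Lowering the label noise on chosen examples makes halfspaces hard to learn by statistical queries \cite{dk}. The closest work on missing data is that of Verchand et al.\ \cite{verchand}. They show that, when a constant fraction of the observations follows an arbitrary missingness mechanism, restricted families of efficient algorithms need many more samples to estimate a mean accurately. We are not aware of such a result for clustering, or of one in which the difficulty is created by revealing correct entries.

This paper gives two such results. The first concerns $K$ noiseless, nearly orthogonal clusters in $\{\pm1\}^P$, with about $d$ observed entries per point. The observed set contains a uniformly random set of a quarter of its expected size. For a suitable polynomial number of points, the random entries suffice for exact clustering in polynomial time, and the $\ell_0$ program succeeds with or without the others. Yet low-degree polynomials and statistical query algorithms that receive all the entries need $P^{\Omega(\ln K/\ln d)}$ points, or the corresponding query precision. This holds for $(\ln P)^3\le d\le K^{1/30}$ and $K$ up to a small multiple of $P$. The second result applies to all polynomial-time algorithms, under the assumption that learning parity with noise (LPN) is subexponentially hard. It needs a small fraction of outliers, and each point reveals only $\log_2K+O(1)$ entries.

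We also give a semidefinite program that tolerates arbitrary additional entries. For balanced noiseless binary clusters of bounded coherence, and $d$ in the range above, it misplaces a vanishing fraction of the points once there are $P^{O(\ln K/\ln d)}$ of them. The exponent in the first lower bound thus has the right order.

Our proofs use several known ideas. Planted constraint satisfaction problems are hard in restricted models when each constraint is $t$-wise uniform \cite{fpv,kmow,al}. Nearly uniform sample spaces can be corrected to $t$-wise uniform ones \cite{agm,ah}. Dense noisy equations can be turned into sparse ones by cutting the secret into blocks \cite{bbtv}. What is new here is that such hard distributions arise from a fixed set of well separated centres, observed through masks that contain uniformly random masks.

\section{Clustering with Additional Entries}

\subsection{Background}

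There are $K$ distinct centres $\mathbf c_1,\ldots,\mathbf c_K\in\{\pm1\}^P$ and $n$ points. Except in Section \ref{sec:out}, the clusters are noiseless: the point with label $k_i$ is $\mathbf x_i=\mathbf c_{k_i}$. Point $i$ reveals its entries on a set of features $\I_i$, called its mask. A vector is \emph{compatible} with point $i$ if it agrees with $\mathbf x_i$ on $\I_i$. The $\ell_0$ fusion program of \cite{pj} is
\begin{equation}\label{l0}
\begin{split}
\min_{\{\mathbf u_i\}}\ &\#\{(i,i'):\mathbf u_i\ne\mathbf u_{i'}\}\\
\text{s.t. }&\mathbf u_i\text{ is compatible with point }i\text{ for all }i.
\end{split}
\end{equation}
Points with equal $\mathbf u_i$ form a group, and the objective is $n^2$ minus the sum of the squared group sizes. To compare a partition with the truth, we match groups to clusters one-to-one in the best way. A point is \emph{misplaced} if it is not in the group matched to its cluster.

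We use two standard restricted models of computation. A \emph{degree-$\Delta$ statistic} is a polynomial of degree at most $\Delta$ in the observed values \cite{sw}. We allow its coefficients to depend arbitrarily on the masks. A \emph{statistical query} of tolerance $\tau$ asks for the mean of a $[-1,1]$-valued function of one observed point, and may receive any answer within $\tau$ of that mean \cite{kearns,fpv}.

\subsection{Central Assumptions}

The following conditions on the centres will be used.
\begin{description}
\item[A.1:] \textbf{Coherence.} Any two centres differ in at least $P/\mu_0$ features. For binary data this is the coherence condition of \cite{pj}.
\item[A.2:] \textbf{Near orthogonality.} The matrix $(\langle\mathbf c_k,\mathbf c_l\rangle/P)_{k,l}$ is within $1/3$ of the identity in operator norm. This implies $K\le P$, and A.1 with $\mu_0=3$.
\end{description}
We compare three kinds of sampling.
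\begin{description}
\item[S.1:] \textbf{Uniform at rate $p_0$.} Each entry is observed with probability $p_0$, independently of the other entries and of the data.
\item[S.2:] \textbf{Augmented at rate $p_0$.} We have $\I_i\supseteq\I_i^0$, where the sets $\I_i^0$ follow S.1. The additional entries may depend on everything. The algorithm sees $\I_i$ but not $\I_i^0$.
\item[S.3:] \textbf{$\gamma$-informative at rate $p$.} The pairs $(k_i,\I_i)$ are independent and identically distributed. Given the label, the probability of every mask is between $1-\gamma$ and $1+\gamma$ times its probability under uniform sampling at rate $p$.
\end{description}
Table \ref{tab} collects the notation. The letter $C$ denotes sufficiently large absolute constants.

\begin{table}[t]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
$K,\ P,\ n$ & Numbers of clusters, features and points\\
$\I_i^0,\ \I_i$ & Random part of the mask, and the whole mask\\
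$d_0=p_0P$ & Expected number of random entries per point\\
$d=pP$ & The corresponding number for the rate $p$ in S.3\\
$\mathbf v^A$ & Product of the entries of $\mathbf v$ indexed by $A$\\
$t$ & Order of the moments that are hidden or used\\
$\Delta$ & Degree of a statistic\\
\bottomrule
\end{tabular}
\end{table}

A mildly informative mask can be produced by adding entries to a uniform one.

\begin{lemma}\label{dom}
Let $\I^0$ be a random subset of a finite set. Let $\mathcal J$ be a random subset that contains the union of four independent copies of $\I^0$. Suppose that the law of $\I$ has density $g$ with respect to the law of $\mathcal J$, where $g\ge2/3$ and $\E g(\mathcal J)^2\le2$. Then $\I$ and $\I^0$ can be coupled so that $\I\supseteq\I^0$.
\end{lemma}

The proof is in Appendix \ref{app:dom}. Apply the lemma conditionally on each label. The resulting $\I^0$ has the same law for all labels, so it is independent of the label. Hence, for $\gamma\le1/3$, S.3 at rate $p$ is a special case of S.2 at rate $p/4$.

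\subsection{Two Recovery Guarantees}

We first show that additional entries do no statistical harm. The failure bound in \cite[Theorem 2.4]{pj} cannot be used for this, since its proof treats pairs that share a point as independent. For fixed $P$ and $p_0<1$ that bound tends to zero as the clusters grow, although some point is then entirely unobserved. We give a separate argument.

\begin{theorem}\label{stat}
Fix the labels. Assume A.1, that every cluster has at least $64P$ points, and that $d_0\ge8\mu_0\ln n$. With probability at least $1-1/n$ over the sets $\I_i^0$, and for every choice of additional entries, the true clustering is the only partition that is optimal in \eqref{l0}.
\end{theorem}

The proof is in Appendix \ref{app:stat}. Under uniform sampling, nearly orthogonal centres can also be found efficiently. This is an instance of the method of moments \cite{ahk}. We include a short proof in Appendix \ref{app:unif}, without optimizing the exponent.

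\begin{theorem}\label{unif}
Assume A.2 and S.1, with $K$ and $p_0$ known. Let the labels be independent draws from a law that gives each cluster probability at least $1/(2K)$. If $n\ge P^{13}$ and $d_0\ge24\ln n$, then a polynomial-time algorithm recovers all centres and labels with probability $1-O(1/P)$.
\end{theorem}

\subsection{Noiseless Clusters with Additional Entries}

The algorithm of Theorem \ref{unif} uses correlations among three features at a time. For random centres these correlations have size about $K^{-1/2}$. A very weak dependence between mask and label can therefore cancel them, together with all other correlations up to a high order.

\begin{lemma}\label{weights}
Let $t\ge1$ be an integer, $d\ge1$ and $0<\gamma\le1/3$. Suppose that
\begin{equation}\label{cond}
100\,\gamma^{-2}(3d)^{2t+1}\ln P\le K\le P/C .
\end{equation}
Then there are $\mathbf b_1,\ldots,\mathbf b_K\in\{\pm1\}^P$ satisfying A.2 with the following property. For every set $\Omega$ of at most $2d$ features, there are weights with $|w_\Omega(k)-1|\le\gamma/5$ such that the moments
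\[
m_\Omega(A)=\frac1K\sum_kw_\Omega(k)\,\mathbf b_k^A,\qquad A\subseteq\Omega,
\]
satisfy $m_\Omega(\emptyset)=1$, $m_\Omega(A)=0$ for $1\le|A|\le t$, and $|m_\Omega(A)|\le\gamma$ for all $A\neq\emptyset$.
\end{lemma}

The proof is in Appendix \ref{app:weights}. Put $w_\Omega\equiv1$ when $|\Omega|>2d$. The hard instance is generated as follows.
\begin{enumerate}
\item Draw a uniform secret $\mathbf s\in\{\pm1\}^P$. Let $\mathbf c_k$ be the entrywise product of $\mathbf s$ and $\mathbf b_k$.
\item For each point, draw the mask $\I_i$ by uniform sampling at rate $p=d/P$.
\item Give the point label $k$ with probability $w_{\I_i}(k)/K$.
\end{enumerate}
The vectors $\mathbf b_k$ and the weights may be disclosed to the algorithm. By \emph{pure noise} we mean data with the same law of masks whose observed values are independent fair signs.

\begin{theorem}\label{main}
Assume the hypotheses of Lemma \ref{weights}. Let $n\ge2$ and $d\ge6\ln n$, and let $\Delta\ge2$ be an integer with
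\begin{equation}\label{eta}
\eta:=\frac{\Delta\,d^2\,n^{2/(t+1)}}{P}\le1 .
\end{equation}
For every $\mathbf s$, the centres satisfy A.2, each cluster has probability between $(1-\gamma)/K$ and $(1+\gamma)/K$, and the sampling is $\gamma$-informative at rate $p$. In particular, it is augmented at rate $p/4$.

With probability at least $1-21\eta-1/n$, the masks are such that the following two statements hold conditionally on them.
\begin{enumerate}
\item[(a)] Any set of at most $\Delta$ observed values consists of independent fair signs, and is independent of $(k_1,k_2)$. Thus every degree-$\Delta$ statistic has the same mean as under pure noise, and is uncorrelated with the event $k_1=k_2$.
\item[(b)] The product of any nonempty set of observed values has mean at most $\gamma^{\Delta/(2d)}$ in absolute value.
\end{enumerate}
In addition:
\begin{enumerate}
\item[(c)] Let an algorithm make at most $e^{\Delta/2}$ statistical queries of tolerance $5/n$. With probability at least $1-e^{-\Delta/2}$, the means under pure noise are valid answers to all of them.
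\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:main}. The independence in (a) is exact, and any fixed pair of points can take the place of points 1 and 2. Low-degree bounds for noiseless problems are sometimes bypassed by Gaussian elimination. Part (b) shows that there is no hidden parity, of any length, for it to find. In (c), the answers do not depend on $\mathbf s$, so they carry no information about any single centre.

\subsection{Clusters with Outliers}\label{sec:out}

We now obtain hardness for all efficient algorithms. An LPN sample with secret $\mathbf z\in\F^m$ and noise rate $\tau$ is a pair $(\mathbf a,\langle\mathbf a,\mathbf z\rangle+e)$. Here $\mathbf a$ is uniform, and the independent bit $e$ equals $1$ with probability $\tau$.
\begin{description}
\item[H:] For every constant $\tau\in(0,1/2)$, no randomized algorithm with running time $2^{m^{0.6}}$ recovers a uniform secret from independent LPN samples with probability at least $1/2$ for all large $m$.
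\end{description}
The best known running time is $2^{O(m/\log m)}$ \cite{bkw}. Below, outliers always count as misplaced.

\begin{theorem}\label{lpn}
Fix $0<\nu\le1/100$. For a large integer $r$, put
\[
K=2^r,\quad D=r+\lceil\log_2(1/\nu)\rceil,\quad P=K^2\lfloor r/\ln^2r\rfloor .
\]
There is an explicit family of data models, indexed by a secret $\mathbf z$, in which the points are independent and have the following form. A point is an outlier with probability at most $2\nu$, and its law is then within a factor $1.1$ of uniform on $\{\pm1\}^P$. Otherwise it equals one of $K$ mutually orthogonal centres, chosen uniformly. Every point reveals $\lfloor D/4\rfloor$ features drawn uniformly with replacement, independently of the point. It also reveals additional correct entries, for a total of at most $D$.

Let $\mathbf z$ be uniform and let $n=P^a$ for a fixed integer $a\ge2$.
\begin{enumerate}
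\item[(a)] From the random entries alone, a polynomial-time algorithm finds all centres with probability $1-o(1)$.
\item[(b)] From all the entries, unmarked, an exhaustive search finds all centres and misplaces at most $3\nu n$ points, with probability $1-o(1)$.
\item[(c)] Assume H. From all the entries, unmarked, no randomized polynomial-time algorithm outputs a centre with probability at least $2/3$ for all large $r$. The same holds for outputting a partition into $K$ groups that misplaces at most $n/10$ points.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lpn}. A typical point encodes a few LPN samples, and the outliers supply the noise. A small fraction of the masks would leak the secret directly. The additional entries of the outliers are chosen so that, on exactly those masks, the observed values become uniform.

\section{Relaxation of the Consistency Constraints}

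Additional entries can be handled efficiently when points are plentiful. We use the sum-of-squares approach to mixtures \cite{hl,kss}. Kong et al.\ \cite{kong} obtained a similar trade-off for mixed regression with Gaussian covariates. The program below uses the observations only as constraints, which is why it tolerates S.2.

Let $\mathcal P_t$ be the space of functions of $\mathbf u\in\{\pm1\}^P$ given by polynomials of degree at most $t$. A \emph{pseudo-expectation} is a linear functional $L$ on $\mathcal P_{2t}$ with $L(1)=1$ and $L(f^2)\ge0$ for $f\in\mathcal P_t$. Given $K$, we seek pseudo-expectations $L,L_1,\ldots,L_n$ such that
\begin{equation}\label{sdp}
\begin{aligned}
L_i(f^2)&\le K\,L(f^2),&&f\in\mathcal P_t,\\
L_i\big((u_j-\mathbf x_i(j))f\big)&=0,&&j\in\I_i,\ f\in\mathcal P_{2t-1}.
\end{aligned}
\end{equation}
This is a semidefinite program of size $nP^{O(t)}$ with bounded variables. We impute point $i$ by $\hat{\mathbf x}_i=(L_i(u_j))_{j\le P}$. We then cluster the vectors $\hat{\mathbf x}_i$ by a constant-factor approximation to $K$-median in the $\ell_1$ metric \cite{cgts}.

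\begin{theorem}\label{upper}
Fix the centres and labels, and assume S.2 with $d_0\ge2t$, $P\ge4$ and $n\ge P^{5t}$. Then \eqref{sdp} is feasible. Let $\mathcal E$ be the largest value of $(nP)^{-1}\sum_i\|\hat{\mathbf x}_i-\mathbf x_i\|_1$ over its solutions. Then
\[
\E\,\mathcal E\le C\sqrt{t\,K^{1/t}/d_0}.
\]
If A.1 holds and all cluster sizes lie in $[n/(2K),2n/K]$, the $K$-median step misplaces at most $C\mu_0\mathcal E\,n$ points.
\end{theorem}

The proof is in Appendix \ref{app:upper}.

\section{Study of the Theoretical Guarantees}

We combine the results in two regimes, with $P\to\infty$. In both we take
\begin{equation}\label{choice}
\gamma=K^{-1/4},\qquad t=\lfloor\ln K/(5\ln3d)\rfloor .
\end{equation}
The lower bound on $K$ in \eqref{cond} then holds whenever $300\,d\ln P\le K^{1/10}$.

\subsection{Polynomially Many Points}

\begin{corollary}\label{cor1}
Fix an integer $a\ge13$. Let $n=P^a$, $K=\lfloor\sqrt P\rfloor$ and $96\ln n\le d\le P^{o(1)}$. For the hard instance, the following hold with probability $1-o(1)$.
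\begin{enumerate}
\item From the entries in the sets $\I_i^0$, a polynomial-time algorithm clusters exactly.
\item From the entries in the larger sets $\I_i$, program \eqref{l0} clusters exactly.
\item For the larger sets, conclusions (a)--(c) of Theorem \ref{main} hold with $\Delta=P^{1-o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $d_0=d/4\ge24\ln n$ and $\mu_0=3$. By Chernoff's bound, all clusters have at least $64P$ points with probability $1-o(1)$. So Theorems \ref{unif} and \ref{stat} apply. Since $t\to\infty$, the choice $\Delta=\lfloor Pd^{-3}n^{-2/(t+1)}\rfloor$ is $P^{1-o(1)}$ and gives $\eta\le1/d$.
\end{proof}

\subsection{The Number of Points Needed}

\begin{corollary}\label{cor2}
Let $(\ln P)^3\le d\le K^{1/30}$ and $K\le P/C$, and put $\theta=\ln K/\ln d$.
\begin{enumerate}
\item If $2\le n\le P^{\theta/21}$, the hard instance satisfies conclusions (a)--(c) of Theorem \ref{main} with $\Delta=\lfloor P^{1/4}\rfloor$, with probability $1-o(1)$.
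\item Let $n\ge P^{15\theta}$. Consider any noiseless binary instance with bounded $\mu_0$, cluster sizes in $[n/(2K),2n/K]$, and augmented sampling with $d_0=d/4$. A semidefinite program of size polynomial in $n$, followed by $K$-median, misplaces $o(n)$ points with probability $1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For large $P$, \eqref{choice} gives $\theta/21\le(t+1)/4$, so $\eta\le d^2P^{-1/4}\to0$. Also $6\ln n\le(\ln P)^2\le d$ and $300\,d\ln P\le300\,d^{4/3}\le K^{1/10}$. This proves the first claim. For the second, use Theorem \ref{upper} with $\lceil2\theta\rceil\le3\theta$ in place of $t$. Since $K^{1/\lceil2\theta\rceil}\le\sqrt d$ and $\theta\le\ln P\le d^{1/3}$, we get $\E\,\mathcal E=O(d^{-1/12})$.
\end{proof}

\section{Discussion}

The instance of Corollary \ref{cor1} is favourable by the measures used in \cite{pj}. Its clusters have zero diameter, nearly equal sizes and coherence at most $3$. Its masks, viewed without the values, have exactly the uniform law. Given the label, they differ from that law by a factor $1\pm K^{-1/4}$. None of these properties protects low-degree or statistical query methods.

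Poddar and Jacob recommend random sampling when the important features are unknown. Our results suggest that one should also record which entries came from the random design. In both hard instances, this record is enough to restore a polynomial-time solution.

Several limitations remain. Theorem \ref{main} is unconditional, but it covers restricted models and is only evidence about general algorithms. Theorem \ref{lpn} covers general algorithms, but it needs H, outliers and very few entries per point. Its random entries determine the centres, and the additional ones are needed to assign labels. We do not know whether a standard assumption gives hardness without outliers. In both constructions, the observation events within a point can be dependent given the data. Independent observation events with unknown probabilities are not covered. Finally, the constants $1/21$ and $15$ in Corollary \ref{cor2} are not optimized.

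\section{Conclusion}

For incoherent noiseless binary clusters with enough points and random entries, the $\ell_0$ fusion program succeeds whatever correct entries are added. Low-degree and statistical query methods do not share this property. When a few outliers are present, no polynomial-time method is protected against additional entries, assuming subexponential hardness of LPN. In the range of Corollary \ref{cor2}, the restricted lower bounds and a semidefinite program place the required number of points at $P^{\Theta(\ln K/\ln d)}$.

\begin{thebibliography}{99}
\bibitem{dixon} J. K. Dixon, ``Pattern recognition with partly missing data,'' \emph{IEEE Trans. Syst., Man, Cybern.}, 1979.
\bibitem{kpod} J. T. Chi, E. C. Chi and R. G. Baraniuk, ``$k$-POD: A method for $k$-means clustering of missing data,'' \emph{Amer. Statist.}, 2016.
\bibitem{pj} S. Poddar and M. Jacob, ``Clustering of data with missing entries using non-convex fusion penalties,'' arXiv:1709.01870, 2017.
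\bibitem{hocking} T. D. Hocking, A. Joulin, F. Bach and J.-P. Vert, ``Clusterpath: An algorithm for clustering using convex fusion penalties,'' \emph{ICML}, 2011.
\bibitem{even} B. Even, ``Clustering Gaussian mixtures with missing data: Computational and statistical thresholds,'' arXiv:2612.03565, 2026.
\bibitem{xu} J. Xu, R. Wu, K. Zhu, B. Hajek, R. Srikant and L. Ying, ``Jointly clustering rows and columns of binary matrices: Algorithms and trade-offs,'' arXiv:1310.0512, 2013.
\bibitem{guan1} X. Guan, ``Statistical properties of $k$-means clustering for data missing completely at random,'' arXiv:2607.01945, 2026.
\bibitem{guan2} X. Guan, ``MNAR-$k$-means: A $k$-means clustering for data missing not at random with magnitude-decaying probability,'' arXiv:2606.31253, 2026.
\bibitem{bs} A. Blum and J. Spencer, ``Coloring random and semi-random $k$-colorable graphs,'' \emph{J. Algorithms}, 1995.
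\bibitem{fk} U. Feige and J. Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{cg} Y. Cheng and R. Ge, ``Non-convex matrix completion against a semi-random adversary,'' \emph{COLT}, 2018.
\bibitem{mpw} A. Moitra, W. Perry and A. S. Wein, ``How robust are reconstruction thresholds for community detection?'' \emph{STOC}, 2016.
\bibitem{dk} I. Diakonikolas and D. M. Kane, ``Near-optimal statistical query hardness of learning halfspaces with Massart noise,'' \emph{COLT}, 2022.
\bibitem{verchand} K. A. Verchand, A. Pensia, S. Haque and R. Kuditipudi, ``High-dimensional estimation with missing data: Statistical and computational limits,'' arXiv:2603.16712, 2026.
\bibitem{fpv} V. Feldman, W. Perkins and S. Vempala, ``On the complexity of random satisfiability problems with planted solutions,'' \emph{SIAM J. Comput.}, 2018.
\bibitem{kmow} P. K. Kothari, R. Mori, R. O'Donnell and D. Witmer, ``Sum of squares lower bounds for refuting any CSP,'' \emph{STOC}, 2017.
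\bibitem{al} B. Applebaum and S. Lovett, ``Algebraic attacks against random local functions and their countermeasures,'' \emph{STOC}, 2016.
\bibitem{agm} N. Alon, O. Goldreich and Y. Mansour, ``Almost $k$-wise independence versus $k$-wise independence,'' \emph{Inform. Process. Lett.}, 2003.
\bibitem{ah} P. Austrin and J. H\aa stad, ``Randomly supported independence and resistance,'' \emph{SIAM J. Comput.}, 2011.
\bibitem{bbtv} K. Bangachev, G. Bresler, S. Tiegel and V. Vaikuntanathan, ``Near-optimal time-sparsity trade-offs for solving noisy linear equations,'' \emph{STOC}, 2025.
\bibitem{sw} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, 2022.
\bibitem{kearns} M. Kearns, ``Efficient noise-tolerant learning from statistical queries,'' \emph{J. ACM}, 1998.
\bibitem{ahk} A. Anandkumar, D. Hsu and S. M. Kakade, ``A method of moments for mixture models and hidden Markov models,'' \emph{COLT}, 2012.
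\bibitem{bkw} A. Blum, A. Kalai and H. Wasserman, ``Noise-tolerant learning, the parity problem, and the statistical query model,'' \emph{J. ACM}, 2003.
\bibitem{hl} S. B. Hopkins and J. Li, ``Mixture models, robustness, and sum of squares proofs,'' \emph{STOC}, 2018.
\bibitem{kss} P. K. Kothari, J. Steinhardt and D. Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' \emph{STOC}, 2018.
\bibitem{kong} W. Kong, R. Somani, S. Kakade and S. Oh, ``Robust meta-learning for mixed linear regression with small batches,'' arXiv:2006.09702, 2020.
\bibitem{cgts} M. Charikar, S. Guha, \'E. Tardos and D. B. Shmoys, ``A constant-factor approximation algorithm for the $k$-median problem,'' \emph{J. Comput. Syst. Sci.}, 2002.
\bibitem{strassen} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, 1965.
\bibitem{versh} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
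\bibitem{od} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.
\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{dom}}\label{app:dom}
\begin{proof}
By Strassen's theorem \cite{strassen}, the coupling exists if $\PP(\I\in\mathcal F)\ge\PP(\I^0\in\mathcal F)$ for every family $\mathcal F$ that is closed under taking supersets. Put $x=\PP(\I^0\in\mathcal F)$. Then $\PP(\mathcal J\notin\mathcal F)\le(1-x)^4$. If $x\le1/2$, concavity gives
\[
\PP(\I\in\mathcal F)\ge\tfrac23\big(1-(1-x)^4\big)\ge\tfrac23\cdot\tfrac{15}8x\ge x .
\]
If $x\ge1/2$, Cauchy--Schwarz gives
\[
\PP(\I\notin\mathcal F)\le\sqrt2\,(1-x)^2\le1-x .\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{stat}}\label{app:stat}
\begin{proof}
Let $M_k$ be the size of cluster $k$. For each $\mathbf u\in\{\pm1\}^P$, fix a nearest centre $\mathbf c_k$ in Hamming distance, and let $h$ be its distance from $\mathbf u$. At most $KP^h\le n^{h+1}$ vectors have a given value of $h$. We claim that, with probability at least $1-1/n$, every $\mathbf u$ has two properties:
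\begin{enumerate}
\item[(i)] At most $h$ points outside cluster $k$ are compatible with $\mathbf u$.
\item[(ii)] At least $M_kh/(4P)$ points of cluster $k$ are incompatible with $\mathbf u$.
\end{enumerate}
Additional entries preserve both, so we may assume $\I_i=\I_i^0$.

The vector $\mathbf u$ differs from every other centre in at least $P/(2\mu_0)$ features. A point outside cluster $k$ is therefore compatible with probability at most $e^{-d_0/(2\mu_0)}\le n^{-4}$. Hence (i) fails for $\mathbf u$ with probability at most $n^{-3(h+1)}$. The sum over all $\mathbf u$ is at most $2/n^2$.

For (ii), let $h\ge1$ and $q=\min(1,hp_0)\ge h/P$. A point of cluster $k$ is incompatible with probability at least $q/2$. By Chernoff's bound, fewer than $M_kq/4$ are incompatible with probability at most
\[
e^{-M_kq/16}\le e^{-4\min(P,\,hd_0)} .
\]
The sum over all $\mathbf u$ is at most $2^Pe^{-4P}+\sum_{h\ge1}n^{h+1}e^{-4hd_0}$. This is less than $1/n^2$, because $P\ge d_0\ge8\ln n$. The claim follows.

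Now let $G$ be a group in a feasible solution. Its points are compatible with a common vector $\mathbf u$, which we may take in $\{\pm1\}^P$. We show that
\begin{equation}\label{group}
|G|^2\le\sum_{i\in G}M_{k_i},
\end{equation}
with equality only if $G$ is a whole cluster. This is clear if $G$ lies in one cluster, or if $|G|<64P$. Otherwise (i) forces $h\ge1$, and (i) and (ii) give
\[
|G|\le M_k\Big(1-\frac h{4P}\Big)+h\le M_k\Big(1-\frac h{8P}\Big).
\]
Consequently
\[
\sum_{i\in G}M_{k_i}\ge(|G|-h)M_k\ge|G|M_k\Big(1-\frac h{64P}\Big)>|G|^2 .
\]
Summing \eqref{group} gives $\sum_G|G|^2\le\sum_kM_k^2$, with equality only for the true clustering, which is feasible.
\end{proof}

\section{Proof of Theorem \ref{unif}}\label{app:unif}
\begin{proof}
Let $\pi_k$ be the probability of cluster $k$, and let $V$ have columns $\sqrt{\pi_k/P}\,\mathbf c_k$. For a feature $j$ and a sign $v$, let $E_{j,v}$ be the diagonal matrix whose $k$th entry indicates $\mathbf c_k(j)=v$. Put $M=VV^T$ and $M_{j,v}=VE_{j,v}V^T$. By A.2, $V$ has rank $K$, and the nonzero eigenvalues of $M$ lie in $[\sigma,1]$ with $\sigma=1/(3K)$.

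Let $g(x)=\max(x,\sigma)^{-1/2}$. Then $O=g(M)V$ has orthonormal columns, and
\[
\Pi_{j,v}:=g(M)M_{j,v}\,g(M)=OE_{j,v}O^T .
\]
Thus $\operatorname{tr}(\Pi_{1,v_1}\cdots\Pi_{j,v_j})$ is the number of centres that begin with $v_1,\ldots,v_j$. If these traces are known with error less than $1/2$, we can list the centres by extending at most $K$ prefixes, one feature at a time.

Each entry of $M$ or $M_{j,v}$ is $1/P$ times the mean of a $[-1,1]$-valued function of at most three features. Weighting by inverse observation probabilities gives symmetric unbiased estimates, with mean squared Frobenius error at most $1/(np_0^3)\le P^3/n$. By Markov's inequality, all $2P+1$ errors are at most $\zeta=1/(100P^4)$ with probability $1-O(P^{12}/n)$.

For symmetric $X,Y$ with eigenpairs $(\lambda_i,\mathbf e_i)$ and $(\lambda'_l,\mathbf e'_l)$,
\[
\|g(X)-g(Y)\|_F^2=\sum_{i,l}\big(g(\lambda_i)-g(\lambda'_l)\big)^2\langle\mathbf e_i,\mathbf e'_l\rangle^2 .
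\]
So $g$ is $\frac12\sigma^{-3/2}$-Lipschitz in Frobenius norm, and it is bounded by $\sigma^{-1/2}$. Each $\Pi_{j,v}$ is therefore estimated within $2\sigma^{-2}\zeta\le0.18/P^2$ in operator norm. A product of at most $P$ of them has error at most $0.36/P$, and its trace has error at most $0.36$.

Finally, each point is compatible only with its own centre, except with total probability at most $nKe^{-d_0/3}\le1/n$.
\end{proof}

\section{Proof of Lemma \ref{weights}}\label{app:weights}
\begin{proof}
Draw the $\mathbf b_k$ independently and uniformly. Since $K\le P/C$, condition A.2 holds with probability at least $3/4$, by the singular value bound for random sign matrices \cite[Theorem 4.6.1]{versh}. Put $D=\lfloor2d\rfloor$ and $\rho=\sqrt{4D\ln P/K}$. Hoeffding's inequality and a union bound over at most $P^D$ sets show that
\[
\Big|\frac1K\sum_k\mathbf b_k^A\Big|\le\rho\quad\text{for all }1\le|A|\le D,
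\]
except with probability $2P^{-D}\le1/2$. Fix vectors with both properties.

Given $\Omega$, consider its subsets of size at most $t$. Their number $N$ is at most $(3d)^t$, so \eqref{cond} gives $N\rho\le\gamma/6$. The matrix indexed by these subsets with entries
\[
T_{A,A'}=\frac1K\sum_k\mathbf b_k^A\mathbf b_k^{A'}
\]
has unit diagonal, and its other entries are at most $\rho$ in absolute value. By the Neumann series, $\boldsymbol\alpha=T^{-1}\mathbf e_\emptyset$ exists and
\[
\|\boldsymbol\alpha-\mathbf e_\emptyset\|_1\le\frac{N\rho}{1-N\rho}\le\frac\gamma5 .
\]
Define $w_\Omega(k)=\sum_A\alpha_A\mathbf b_k^A$. Then $|w_\Omega(k)-1|\le\gamma/5$. For $|A|\le t$ we have $m_\Omega(A)=(T\boldsymbol\alpha)_A$, which is $1$ for $A=\emptyset$ and $0$ otherwise. For every nonempty $A\subseteq\Omega$ we have $|m_\Omega(A)|\le\rho+\gamma/5\le\gamma$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{app:main}
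\begin{proof}
Multiplication by $\mathbf s$ preserves inner products, so A.2 holds. Cluster $k$ has probability $\pi_k=\E_\Omega w_\Omega(k)/K$, and $|K\pi_k-1|\le\gamma/5$. Given label $k$, the mask has density $w_\Omega(k)/(K\pi_k)\in[1-\gamma,1+\gamma]$ with respect to uniform sampling. Lemma \ref{dom} then gives the augmented representation.

\emph{Parts (a) and (b).} By Chernoff's bound, some mask has more than $2d$ features with probability at most $ne^{-d/3}\le1/n$. Condition on masks for which this does not happen.

A set of observed values is a family of sets $A_i\subseteq\I_i$. The secret and the labels are conditionally independent. So, for any function $\phi$,
\begin{multline}\label{factor}
\E\Big[\phi(k_1,k_2)\prod_i\mathbf x_i^{A_i}\Big]
=\E\Big[\prod_i\mathbf s^{A_i}\Big]\\
\times\E\big[\phi(k_1,k_2)\,\mathbf b_{k_1}^{A_1}\mathbf b_{k_2}^{A_2}\big]\prod_{i\ge3}m_{\I_i}(A_i).
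\end{multline}
Call a family $(A_i)$ a \emph{cover} if the sets are not all empty, every feature lies in an even number of them, and every nonempty $A_i$ with $i\ge3$ has more than $t$ elements. For a nonempty family that is not a cover, \eqref{factor} vanishes.

We count covers under the unconditioned law of the masks. A cover has even total size $2\ell$, and is contained in the masks with probability $p^{2\ell}$. It involves $q\le2\ell/(t+1)$ points with $i\ge3$, which can be chosen in at most $n^q/q!$ ways.

Fix these points and the sizes $a_i=|A_i|$. Listing the sets one after another gives a sequence of $2\ell$ features in which each feature occurs an even number of times. By pairing equal terms, there are at most $(2\ell-1)!!\,P^\ell\le(\ell P)^\ell$ such sequences. Each family gives $\prod_ia_i!$ of them. The sum of $\prod_i1/a_i!$ over admissible sizes is at most $e^2$, because points 1 and 2 contribute at most $e$ each and $\sum_{a\ge2}1/a!<1$. Summing over $q$, the expected number of covers of size $2\ell$ contained in the masks is at most
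\[
e^3\big(\ell\,p^2P\,n^{2/(t+1)}\big)^\ell .
\]
For $2\ell\le\Delta$ this is at most $e^3(\eta/2)^\ell$, and the sum over $\ell\ge1$ is at most $21\eta$.

Suppose that the masks contain no cover of size at most $\Delta$. Then \eqref{factor} vanishes for every $\phi$ and every nonempty set of at most $\Delta$ values. Fourier inversion gives (a). A set of more than $\Delta$ values involves more than $\Delta/(2d)$ points. With $\phi=1$, each of these points contributes a factor at most $\gamma$ in absolute value to \eqref{factor}. This gives (b).

\emph{Part (c).} Fix a query. On the mask $\Omega$, expand it in the observed values $\mathbf y$ as $\sum_{A\subseteq\Omega}\hat\psi_\Omega(A)\mathbf y^A$. Masks with more than $2d$ features change its mean, relative to pure noise, by at most $2e^{-d/3}\le2/n$. The other masks change it by $F(\mathbf s)=\sum_{|A|>t}\hat F(A)\mathbf s^A$, where
\[
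\hat F(A)=\E_\Omega\big[\mathbf 1_{A\subseteq\Omega,\,|\Omega|\le2d}\;m_\Omega(A)\hat\psi_\Omega(A)\big].
\]
Cauchy--Schwarz gives $\hat F(A)^2\le p^{|A|}\,\E_\Omega[\mathbf 1_{A\subseteq\Omega}\hat\psi_\Omega(A)^2]$. By Parseval's identity, the last expectations sum over $A$ to at most $1$. Since $d\ge1$, \eqref{eta} gives $\Delta p\le n^{-2/(t+1)}$. The hypercontractive inequality \cite[Chapter 9]{od} now yields
\[
\|F\|_\Delta^2\le\sum_A(\Delta-1)^{|A|}\hat F(A)^2\le(\Delta p)^{t+1}\le n^{-2}.
\]
By Markov's inequality, $\PP(|F(\mathbf s)|>e/n)\le e^{-\Delta}$.

Fix the algorithm's random choices and answer each query with its mean under pure noise. The resulting queries do not depend on $\mathbf s$. Since $e+2<5$, a union bound over them proves (c).
\end{proof}

\section{Proof of Theorem \ref{lpn}}\label{app:lpn}
\begin{proof}
We write signs as elements of $\F$. Put $b=D-r$ and $B=\lfloor r/\ln^2r\rfloor$.

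\emph{The centres.} A feature is a triple $(\beta,\mathbf h,\mathbf g)\in\{1,\ldots,B\}\times\F^r\times\F^r$, and $\beta$ is called its block. The secret is $\mathbf z=(\mathbf z_1,\ldots,\mathbf z_B)\in\F^{Br}$. For $\mathbf k\in\F^r$, define
\[
\mathbf c_{\mathbf k}(\beta,\mathbf h,\mathbf g)=\langle\mathbf h,\mathbf k\rangle+\langle\mathbf g,\mathbf z_\beta\rangle .
\]
Two centres differ on exactly half of the features, so they are orthogonal as sign vectors.

\emph{Good and bad masks.} We describe a mask by a list $J=((\beta_l,\mathbf h_l,\mathbf g_l))_{l\le D}$; the algorithm sees only the underlying set. Put
\[
\Gamma=\Big\{\boldsymbol\lambda\in\F^D:\sum_l\lambda_l\mathbf h_l=0\Big\}.
\]
This space has dimension at least $b$. Let $\Lambda=200\cdot2^{3b+10}/\nu^2$. Call $J$ \emph{good} if $|\Gamma|\le\Lambda$ and, for each block, no nonzero element of $\Gamma$ vanishes at all positions belonging to that block. Otherwise call it \emph{bad}. This depends only on the pairs $(\beta_l,\mathbf h_l)$. A good list has no repeated feature, since a repetition gives an element of $\Gamma$ supported in one block.

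Let $J$ be uniform. There are at most $2^{(D+3)q}$ triples of vectors in $\F^D$ of rank $q$, and each lies in $\Gamma$ with probability $2^{-rq}$. Hence $\E|\Gamma|^3\le2^{3b+10}$, and so $\E[|\Gamma|^2\mathbf 1_{|\Gamma|>\Lambda}]\le\nu^2/200$.

If a block occupies $u$ positions, the other vectors $\mathbf h_l$ are linearly dependent with probability at most $2^{D-u-r}=2^{b-u}$. The second requirement therefore fails with probability at most $B2^b(1-\frac1{2B})^D=o(1)$. Since $\Lambda$ is a constant, for large $r$,
\begin{equation}\label{bad}
\E\big[|\Gamma|^2\mathbf 1_{\rm bad}\big]\le\nu^2/100 .
\end{equation}

\emph{The data model.} Let $U$ be the law of $(J,\mathbf x_J)$ when $J$ and $\mathbf x\in\F^P$ are uniform and independent. A clustered point receives a uniform list $J$, independent of its label. Given $J$, its values $\mathbf v$ are uniform on an affine space with $2^D/|\Gamma|$ elements. Its observation thus has a density $R(J,\mathbf v)\le|\Gamma|$ with respect to $U$. Define
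\[
W=\nu+\mathbf 1_{\rm bad}\,(|\Gamma|-R),\qquad Z=\E_UW .
\]
A point is an outlier with probability $Z/(1+Z)$. In that case the pair $(\mathbf x,J)$ has density $W(J,\mathbf x_J)/Z$ with respect to the uniform law.

We have $W\ge\nu$. By \eqref{bad}, $(\E_JW(J,\mathbf x_J)^2)^{1/2}\le1.1\nu$ for every $\mathbf x$. Hence $\nu\le Z\le1.1\nu$, and the law of an outlier is within a factor $1.1$ of uniform. Given $\mathbf x$, the density of $J$ is at least $1/1.1$ and has second moment at most $1.21$. Both bounds pass to the underlying set. By Lemma \ref{dom}, this set contains $\lfloor D/4\rfloor$ uniform draws that are independent of $\mathbf x$. For a clustered point we use the first $\lfloor D/4\rfloor$ positions. The model therefore has the stated form.

An observed point has density $(R+W)/(1+Z)$ with respect to $U$, and
\begin{equation}\label{law}
R+W=\begin{cases}R+\nu,&J\text{ good},\\|\Gamma|+\nu,&J\text{ bad}.\end{cases}
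\end{equation}
The second line does not depend on the secret.

\emph{Simulation from LPN.} Fix a constant noise rate $\tau>0$ with $2\tau\log_2\Lambda\le\nu/(1+\nu)$. We generate a point with law \eqref{law} without knowing $\mathbf z$.

First draw the pairs $(\beta_l,\mathbf h_l)$, with weight $1+\nu$ if they are good and $|\Gamma|+\nu$ if they are bad. Rejection sampling takes $O(2^D)$ trials in expectation. If they are bad, draw the $\mathbf g_l$ uniformly and give each distinct feature a uniform value.

If they are good, let the rows of the $\ell\times D$ matrix $N$ be a basis of $\Gamma$. For each block, the columns $N_l$ belonging to that block span $\F^\ell$. Take $\ell$ LPN samples, written $(A,\mathbf y=A\mathbf z+\mathbf e)$, and multiply both parts by a uniform invertible $\ell\times\ell$ matrix. Afterwards $A$ is still uniform and independent of $\mathbf e$, and all nonzero values of $\mathbf e$ are equally likely. So the law of $\mathbf e$ is a mixture of zero and a uniform vector, in which the uniform part has weight
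\[
\frac{1-(1-\tau)^\ell}{1-2^{-\ell}}\le2\ell\tau\le\frac\nu{1+\nu}.
\]
Replace $\mathbf y$ by a uniform vector with the probability that makes this weight exactly $\nu/(1+\nu)$.

Split $A$ into $\ell\times r$ matrices $A_1,\ldots,A_B$. Draw the $\mathbf g_l$ and the values $\mathbf v$ uniformly subject to
\begin{equation}\label{sim}
\sum_{l:\beta_l=\beta}N_l\,\mathbf g_l^T=A_\beta\ \text{ for all }\beta,\qquad N\mathbf v=\mathbf y .
\end{equation}
The linear map from $(\mathbf g_l)$ to $A$ is onto, so the $\mathbf g_l$ are uniform and independent. In the uniform part of the mixture, $\mathbf v$ is uniform. In the other part, $\mathbf v-(\langle\mathbf g_l,\mathbf z_{\beta_l}\rangle)_l$ is uniform on
\[
\ker N=\{(\langle\mathbf h_l,\mathbf k\rangle)_l:\mathbf k\in\F^r\},
\]
as it is for a clustered point. The two parts have weights in the ratio $\nu:1$, which proves that the output has law \eqref{law}.

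\emph{Part (a).} All centres take the value $\langle\mathbf g,\mathbf z_\beta\rangle$ at the feature $(\beta,0,\mathbf g)$. Use only the first random draw of each point. Each feature is then observed $n/P\ge P$ times in expectation, and each observation comes from an outlier with probability at most $2\nu$. By Chernoff's bound, majority votes give all these values, and hence $\mathbf z$, with probability $1-o(1)$.

\emph{Part (b).} A point is compatible with some true centre with probability at least $1-2\nu$. Let $\mathbf z'\ne\mathbf z$. By \eqref{sim}, a point with a good list is compatible with some centre of $\mathbf z'$ only if $A(\mathbf z+\mathbf z')=\mathbf e$. This has probability $2^{-\ell}\le\nu$. By \eqref{bad} and \eqref{law}, bad lists have total probability at most $\nu/5$.

There are $2^{Br}$ candidates and $Br=o(n)$. By Hoeffding's inequality, with probability $1-o(1)$ only $\mathbf z$ explains a majority of the points. A clustered point is compatible with just one true centre when its vectors $\mathbf h_l$ span $\F^r$, which fails with probability at most $2^{-b}\le\nu$. The misplaced fraction is thus at most $2.1\nu+o(1)$.

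\emph{Part (c).} A centre reveals $\mathbf z$ at the features $(\beta,0,\mathbf g)$. We show that an accurate partition also reveals it.

Say that a pair $(\mathbf k',\mathbf z')\in\F^r\times\F^r$ \emph{fits} a point on block $\beta$ if all its observed entries in that block equal $\langle\mathbf h,\mathbf k'\rangle+\langle\mathbf g,\mathbf z'\rangle$. The pair $(\mathbf k,\mathbf z_\beta)$ fits every point of cluster $\mathbf k$. Any other pair fits such a point with probability $(1-\frac1{2B})^D=o(1)$. With probability $1-o(1)$, all clusters have at least $K$ points. Hoeffding's inequality and a union bound over $BK^3$ cases then show that, with probability $1-o(1)$, no wrong pair fits more than a quarter of a cluster on any block.

Suppose that at most $n/10$ points are misplaced. The symmetric differences between matched groups and clusters then have total size at most $n/5$, while the clusters have total size at least $9n/10$. So some group $G$ and cluster $S$ satisfy $|G\triangle S|\le|S|/4$. On each block, the correct pair fits at least $3|S|/4$ points of $G$, and any other pair fits at most $|S|/2$. Choosing the best pair on each block therefore gives $\mathbf z$. We do this for all $K$ groups, and identify the correct candidate on fresh LPN samples.

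Given LPN in dimension $m$, take the least large $r$ with $Br\ge m$, and pad the secret with uniformly chosen known bits. Then $r=O(\sqrt m\log m)$. An algorithm as in (c), run on simulated points, would recover the secret with probability $2/3-o(1)$ in time $P^{O(1)}=2^{O(\sqrt m\log m)}$. Truncating the rejection sampling and rounding the sampling probabilities changes this probability by $o(1)$. This contradicts H.
\end{proof}

\section{Proof of Theorem \ref{upper}}\label{app:upper}
\begin{proof}
For feasibility, let $L_i$ be evaluation at $\mathbf x_i$, and let $L$ be the average of the evaluations at the $K$ centres.

Write $\|f\|_*$ for the sum of the absolute values of the multilinear coefficients of $f$. This norm is submultiplicative. Every monomial of degree at most $2t$ is a product of two monomials of degree at most $t$, whose squares equal $1$. Cauchy--Schwarz therefore gives $|L(f)|\le\|f\|_*$ for any pseudo-expectation. In particular, $\hat{\mathbf x}_i\in[-1,1]^P$.

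Generate $\I_i^0$ by first drawing its binomial size, and then taking that many distinct terms from the start of an infinite sequence of independent uniform features. Put $h=\lfloor d_0/(2t)\rfloor\ge d_0/(4t)$. Split the first $th$ terms of the sequence into lists $J_{i,1},\ldots,J_{i,t}$ of length $h$. Call point $i$ \emph{full} if $|\I_i^0|\ge th$. The lists of a full point lie in $\I_i$. A point fails to be full with probability at most $e^{-d_0/8}$.

Define the polynomials
\[
\xi_i=\frac{\langle\mathbf x_i,\mathbf u\rangle}P,\qquad
Q_i=\prod_{l=1}^t\Big(\frac1h\sum_{j\in J_{i,l}}\mathbf x_i(j)u_j-\xi_i\Big).
\]
Put $\varepsilon_i=\|\hat{\mathbf x}_i-\mathbf x_i\|_1/P=L_i(1-\xi_i)$. For a full point, the equality constraints in \eqref{sdp} allow us to replace each of the $2t$ factors of $Q_i^2$ in turn by $1-\xi_i$. Hence
\begin{equation}\label{key}
\varepsilon_i^{2t}\le L_i\big((1-\xi_i)^{2t}\big)=L_i(Q_i^2)\le K\,L(Q_i^2).
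\end{equation}
For the first inequality, note that $x^{2t}$ minus its tangent line at $\varepsilon_i$ is a nonnegative polynomial in one variable. It is therefore a sum of squares, and we substitute $x=1-\xi_i$.

Let $S=\frac1n\sum_iQ_i^2$, which depends only on the data and the random lists. By \eqref{key}, every solution satisfies
\[
\frac1n\sum_{i\text{ full}}\varepsilon_i^{2t}\le K\|S\|_* .
\]
Independence of the lists gives $\E Q_i^2=((1-\xi_i^2)/h)^t$ as a function on the cube. Thus $\|\E S\|_*\le(2/h)^t$. The coefficient vectors of the $Q_i^2$ are independent, have Euclidean norm at most $4^t$, and have at most $(2P)^{2t}$ entries. Therefore
\[
\E\|S-\E S\|_*\le(8P)^t/\sqrt n\le(2/h)^t ,
\]
where we used $(4Ph)^{2t}\le(2P^2)^{2t}\le P^{5t}\le n$. By Jensen's inequality and $\varepsilon_i\le2$,
\[
\E\,\mathcal E\le(2K)^{1/(2t)}\sqrt{2/h}+2e^{-d_0/8}\le C\sqrt{tK^{1/t}/d_0}.
\]

For the last claim, let $\mathbf m_i$ be the median assigned to point $i$. The true centres have $K$-median cost at most $nP\mathcal E$, and restricting the medians to input vectors at most doubles the optimal cost. So $\sum_i\|\mathbf m_i-\mathbf x_i\|_1\le CnP\mathcal E$. Call point $i$ \emph{far} if $\|\mathbf m_i-\mathbf x_i\|_1\ge P/\mu_0$. The fraction $\varphi$ of far points is at most $C\mu_0\mathcal E$.

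Distinct centres are at $\ell_1$ distance at least $2P/\mu_0$. In each group, the points that are not far therefore come from one cluster. At most $2\varphi K$ clusters consist entirely of far points. Since there are at most $K$ groups, at most $2\varphi K$ other clusters have their remaining points spread over several groups. These clusters contain at most $4\varphi n$ points. Matching each other cluster that has a remaining point to its group misplaces at most $5\varphi n$ points.
\end{proof}

\end{document}
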